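# A Short Proof of the Corrected Limit Theorem for the Isotonic Estimator in Interval Censoring Model Case II

Claude

*Autonomous unpublished manuscript*

(Running Head: Short Proof for Interval Censoring Case II)

**Abstract**

We give a short proof of the pointwise limit theorem for the isotonic estimator that Yuan, Wei, Makambi and Wang (2014) proposed for case II interval censored data. The theorem is false as they state it, because a factor $1-F(t)$ is missing under the cube root in its scale. We prove the corrected statement, assuming that the event time and pooled inspection time distributions have positive derivatives at $t$, and that the two inspections of a subject rarely both fall near $t$. The last condition is weaker than their technical assumption. The proof rests on Donsker's theorem for coin tossing and on Kingman's bound for the minimum of a random walk.

**Keywords:** Chernoff distribution, interval censoring case II, isotonic regression, Kingman's bound

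## 1. Introduction

In case II interval censoring, each subject is inspected twice, and each inspection records whether an event has already occurred. Yuan, Wei, Makambi and Wang (2014), hereafter YWMW, estimate the distribution function $F$ of the event time by pooling all the records and computing their isotonic regression. Their main result, Theorem 1, asserts that the error at a point $t$, multiplied by $n^{1/3}$, converges in law to a multiple of the Chernoff variable. The rate and the shape of the limit are right, but the multiple is wrong whenever their hypotheses hold. We prove the theorem with the right multiple, under hypotheses implied by theirs.

Limits of this kind go back to Chernoff (1964), Prakasa Rao (1969) and Brunk (1970). For one inspection per subject the result is in Groeneboom and Wellner (1992), and a compact proof by empirical process methods is Example 3.2.15 of van der Vaart and Wellner (1996), hereafter VW. The corrected limit for several inspections is not new either. The estimator is the pseudolikelihood estimator of Wellner and Zhang (2000), applied to a counting process with one jump, and they obtained its limit under their own regularity conditions; see also Sen and Banerjee (2007). The closest recent work is Theorem 2 of Groeneboom (2025), which treats the same estimator for smooth positive densities.

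The known proofs combine a local Brownian approximation with a localization argument. The latter shows that a certain minimizer lies within $O_P(n^{-1/3})$ of $t$. In VW and YWMW this takes a consistency proof, a bound on the modulus of continuity of an empirical process, and a rate theorem proved by peeling. Proofs based on the max-min formula instead localize the block over which the estimator averages (Wright, 1981; Han & Kato, 2022; Mallick, Sarkar, & Kuchibhotla, 2023).

The proof below never locates the minimizer of the empirical criterion. It compares the minimum *values* of a cumulative sum on the two sides of $t$, and it reduces that sum to coin tossing by evaluating each subject's status at a fixed time.

- Within distance $Kn^{-1/3}$ of $t$, we use the status at $t$. Donsker's theorem handles the resulting walk. The remainder is monotone on each side of $t$, so a mean and a variance control it.
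- Outside this window, we use the status at the nearer edge of the window, which can only lower the sum. Kingman's (1962) bound then shows that all these data together change the rescaled minimum by $O(1/K)$ in expectation.

No preliminary consistency or rate result, entropy bound, peeling, strong approximation or argmax theorem is needed.

Several ingredients are borrowed. Step 1 is the switch relation of Groeneboom (1985). Using monotonicity to bound the drift outside a window is familiar from Prakasa Rao (1969) and Wright (1981). That subjects inspected twice near $t$ are negligible is observed in YWMW and in Groeneboom (2025). The proof of Kingman's bound is the standard one from queueing theory. Our contribution is the reduction to coin tossing and the use of that bound in place of localization.

Section 2 states the model and the theorem. Section 3 gives a counterexample to the original statement and an application. The proofs are in the Appendix.

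## 2. The Isotonic Estimator and Its Limit Distribution

Let $Z\sim F$ be an event time, independent of the inspection times $(U,V)$. Assume that $U<V$ and that $(U,V)$ has a density $g$, with marginal distribution functions $G_1,G_2$ and marginal densities $g_1,g_2$. From i.i.d. copies $(z_i,u_i,v_i)$, $i=1,\dots,n$, we observe $u_i$, $v_i$, $\delta_i=1_{[z_i\le u_i]}$ and $\gamma_i=1_{[z_i\le v_i]}$.

**The estimator.** Let $x_1<\dots<x_{2n}$ be the pooled inspection times, which are almost surely distinct. Let $\zeta_j$ be the event time of the subject inspected at $x_j$, so that the status recorded there is $\Delta_j=1_{[\zeta_j\le x_j]}$. The estimator $\hat F_n$ of YWMW maximizes

$$
\sum_{j=1}^{2n}\Big(\Delta_j\log F(x_j)+(1-\Delta_j)\log(1-F(x_j))\Big)
$$

over distribution functions. Equivalently (Robertson, Wright, & Dykstra, 1988, Section 1.5), $\hat F_n(x_j)$ is the slope on $[j-1,j]$ of the greatest convex minorant of the points $(m,\sum_{l\le m}\Delta_l)$, $0\le m\le 2n$. Any nondecreasing interpolation of these values may be used. In general $\hat F_n$ differs from the maximizer of the full case II likelihood, which we do not study.

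Fix $t$. The conditions of YWMW are the following, with $0\log 0=0$.

(C1) $F$ and $G_1+G_2$ have derivatives $f(t)>0$ and $g_1(t)+g_2(t)>0$ at $t$.

(C2) $E\,\psi(F(U),F(V))=0$, where $\psi(\alpha,\beta)=(\beta-\alpha)\log(\beta-\alpha)-(1-\alpha)\log(1-\alpha)-\beta\log\beta$.

A density is defined only almost everywhere, so we have written its value at $t$ as a derivative. The proof in YWMW uses (C1) in this sense. Note that (C1) forces $0<F<1$ in a neighborhood of $t$. In place of (C2) we need only the following condition, which holds, for example, whenever $g$ is bounded near $(t,t)$.

(C2′) $P(t-\eta<U<V\le t+\eta)=o(\eta)$ as $\eta\downarrow0$.

**Lemma 1** *Condition (C2) holds if and only if $F(U)(1-F(V))=0$ a.s. In particular, (C1) and (C2) imply (C2′).*

Let $\mathbb B$ be standard two-sided Brownian motion with $\mathbb B(0)=0$. The Chernoff variable $\mathbb C=\arg\min_h\{\mathbb B(h)+h^2\}$ is almost surely uniquely defined (Kim & Pollard, 1990, Lemma 2.6).

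**Theorem 1** *Assume (C1), and either (C2) or (C2′). Then*

$$
n^{1/3}\big(\hat F_n(t)-F(t)\big)\xrightarrow{D}A\,\mathbb C,
\qquad
A=\left(\frac{4F(t)(1-F(t))f(t)}{g_1(t)+g_2(t)}\right)^{1/3}. \tag{1}
$$

YWMW state (1) without the factor $1-F(t)$. It is lost in their treatment of the term $B_{2,n}$, where an empirical count multiplied by $F(t)$ is replaced by its expectation. The fluctuation of that count has the same order as the Brownian term they keep. Retaining it changes the variance per record from $F(t)$ to $F(t)(1-F(t))$.

The scale displayed in (2.12) of the version of Groeneboom (2025) that we consulted has $f(t)^2$ in place of $f(t)$. This appears to be a misprint: $\hat F_n(t)$ is unaffected by a change of time unit, so $f$ and $g_1+g_2$ can enter only through their ratio.

## 3. Illustration for Applications

We first check that the hypotheses of YWMW can be met, so that their statement is false rather than vacuous. Let $Z$ be uniform on $(1,2)$, and let $(U,V)$ be uniform on the union of the squares $(0,1)\times(1,2)$ and $(1,2)\times(2,3)$. On the first square $F(U)=0$, and on the second $F(V)=1$, so (C2) holds. For $1<t<2$ we have $f(t)=g_1(t)+g_2(t)=1$, so (C1) holds. Their standing assumption $0<P(\delta=1)<P(\gamma=1)<1$ also holds, the two probabilities being $1/4$ and $3/4$. At $t=3/2$, Theorem 1 gives the limit $\mathbb C$, whereas their formula gives $2^{1/3}\mathbb C$. These laws differ, since $\mathbb C$ is not degenerate.

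The error can also be seen without Theorem 1. Reflecting time by $s\mapsto3-s$ preserves this model and exchanges the two statuses, so the scale must be the same at $t$ and at $3-t$. The formula of YWMW gives $(4(t-1))^{1/3}$ and $(4(2-t))^{1/3}$.

Next consider the Gamma design suggested by YWMW, in which $V=U+Y$ and $Z,U,Y$ are independent Gamma variables. Here $0<F<1$ on $(0,\infty)$, so by Lemma 1 no choice of parameters satisfies (C2). However, (C1) holds at every $t>0$, and so does (C2′), because

$$
P(t-\eta<U<V\le t+\eta)\le P(|U-t|\le\eta)\,P(Y\le2\eta)=o(\eta).
$$

Theorem 1 therefore applies to this design.

Finally, $\mathbb C$ has a symmetric density (Groeneboom, 1989). Let $q$ be its $1-\alpha/2$ quantile. Under the conditions of Theorem 1, if $\hat A$ is consistent for $A$, then $\hat F_n(t)\pm n^{-1/3}\hat Aq$ covers $F(t)$ with probability tending to $1-\alpha$. The uncorrected scale widens this interval by the factor $(1-F(t))^{-1/3}$.

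## Appendix

**Proof of Lemma 1.** For $0\le\alpha\le\beta\le1$,

$$
\psi(\alpha,\beta)=\int_0^\alpha\log\frac{1-s}{\beta-s}\,ds .
$$

This is nonnegative, and it vanishes exactly when $\alpha=0$ or $\beta=1$, which proves the first claim. Under (C1) we have $0<F<1$ near $t$, so (C2) makes the probability in (C2′) zero for small $\eta$. $\square$

**Lemma 2** (Kingman, 1962) *Let $Y_1,Y_2,\dots$ be i.i.d., with $|Y_1|\le1$ and mean $\mu>0$. Let $Q_m=-\min_{0\le l\le m}(Y_1+\dots+Y_l)$. Then $EQ_m\le1/(2\mu)$ for every $m$.*

*Proof.* We have $0\le Q_m\le Q_{m+1}=(Q_m'-Y_1)^+$, where $Q'_m$ is the copy of $Q_m$ built from $Y_2,\dots,Y_{m+1}$. Since $Q_m'$ is independent of $Y_1$,

$$
EQ_m^2\le E(Q'_m-Y_1)^2\le EQ_m^2-2\mu\,EQ_m+1. \qquad\square
$$

**Proof of Theorem 1.** By Lemma 1 we may assume (C2′). Write

$$
\epsilon=n^{-1/3},\quad p=F(t),\quad \sigma^2=p(1-p),\quad f=f(t),\quad \lambda=g_1(t)+g_2(t),\quad H=G_1+G_2 .
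$$

Fix $y\in\mathbb R$, put $a=p+y\epsilon$, and take $n$ so large that $0<a<1$. We must find the limit of $P(\hat F_n(t)\le a)$. For $h\in\mathbb R$ define

$$
I_h(s)=1_{[s\le t+h\epsilon]}-1_{[s\le t]},\qquad W_n(h)=\epsilon\sum_{j=1}^{2n}(\Delta_j-a)I_h(x_j).
$$

For a function $w$ on $\mathbb R$ and $0<K\le\infty$, let

$$
T_K(w)=\inf_{0\le h\le K}w(h)-\inf_{-K\le h\le0}w(h).
$$

*Step 1. The estimator compares two minima.* Let $S_m=\sum_{j\le m}(\Delta_j-a)$, and let $k$ be the number of $x_j\le t$. Then

$$
T_\infty(W_n)=\epsilon\Big(\min_{m\ge k}S_m-\min_{m\le k}S_m\Big).
$$

The greatest convex minorant of the points $(m,S_m)$ has slopes $\hat F_n(x_j)-a$. Its last minimizer $m^*$ is a vertex, hence also the last minimizer of $S$. Thus $\hat F_n(x_j)\le a$ exactly when $j\le m^*$.

If $T_\infty(W_n)<0$, then $m^*>k$ and $\hat F_n(t)\le\hat F_n(x_{k+1})\le a$. If $T_\infty(W_n)>0$, then $m^*<k$ and $\hat F_n(t)\ge\hat F_n(x_k)>a$. Therefore

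$$
\{T_\infty(W_n)<0\}\subset\{\hat F_n(t)\le a\}\subset\{T_\infty(W_n)\le0\}. \tag{A.1}
$$

*Step 2. Inside the window, use the status at $t$.* Fix $K<\infty$ and let $\xi_j=1_{[\zeta_j\le t]}$. On $[-K,K]$ write $W_n=M_n+D_n-yN_n$, where

$$
M_n(h)=\epsilon\sum_j(\xi_j-p)I_h(x_j),\quad
D_n(h)=\epsilon\sum_j(\Delta_j-\xi_j)I_h(x_j),\quad
N_n(h)=\epsilon^2\sum_jI_h(x_j).
$$

Since $n\epsilon^3=1$, condition (C1) gives

$$
EN_n(h)=\frac{H(t+h\epsilon)-H(t)}{\epsilon}\to\lambda h,\qquad
ED_n(h)=\frac1{\epsilon^2}\int_t^{t+h\epsilon}(F(s)-p)\,dH(s)\to\frac{\lambda fh^2}{2}.
$$

For the second limit, use $F(s)-p\sim f\cdot(s-t)$, together with $\int_t^{t+\eta}(s-t)\,dH(s)\sim\lambda\eta^2/2$, which follows by integration by parts.

Each of $N_n(h)$ and $D_n(h)$ is a sum of $n$ independent contributions, one per subject, all of one sign and of size at most $2\epsilon$. Its variance is therefore at most $2\epsilon$ times the absolute value of its mean, and tends to zero. Both processes are monotone on each side of $0$ and have continuous limits. Hence, uniformly on $[-K,K]$ in probability,

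$$
N_n(h)\to\lambda h,\qquad D_n(h)\to\lambda fh^2/2 . \tag{A.2}
$$

Only inspections in $J=(t-K\epsilon,t+K\epsilon]$ contribute to these sums. Call one a *repeat* if it is a $v_i$ with $u_i\in J$. Split $M_n=M_n'+M_n''$ and $N_n=N_n'+N_n''$, the double prime marking the repeats. By (C2′),

$$
E\sup_{|h|\le K}|N_n''(h)|\le\epsilon^{-1}P(U\in J,\ V\in J)\to0 .
$$

So $N_n''(h)\to0$ and $N_n'(h)\to\lambda h$, uniformly in probability.

Within each of the two classes the inspections belong to different subjects. Given all the inspection times, the $\xi_j$ of one class are therefore i.i.d. Bernoulli$(p)$. Reading them outward from $t$ gives, as processes,

$$
M_n'\overset{D}{=}\epsilon X(\epsilon^{-2}N_n'),\qquad M_n''\overset{D}{=}\epsilon X(\epsilon^{-2}N_n''),
$$

where $X$ is a two-sided random walk with $X(0)=0$ and centered Bernoulli$(p)$ increments, independent of the inspection times.

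Donsker's theorem (Billingsley, 1999, Theorem 8.2) says that $\epsilon X(\epsilon^{-2}\,\cdot)$, linearly interpolated, converges in law to $\sigma\mathbb B$ in the uniform norm on compact intervals. The limit is continuous, so we may substitute the clocks $N_n'$ and $N_n''$, whose limits are deterministic. This gives $M_n'\xrightarrow{D}\sigma\mathbb B(\lambda\,\cdot)$, and $M_n''\to0$ uniformly in probability. With (A.2), it follows that $W_n$ converges in law on $[-K,K]$ to

$$
W(h)=\sigma\mathbb B(\lambda h)+\tfrac12\lambda fh^2-\lambda yh .
$$

Since $T_K$ is Lipschitz in the uniform norm,

$$
T_K(W_n)\xrightarrow{D}T_K(W). \tag{A.3}
$$

*Step 3. Outside the window, use the status at its edge.* Let $fK>|y|$ and $b=t+K\epsilon$. If $x_j>b$, then $\Delta_j\ge1_{[\zeta_j\le b]}$. So for $h>K$,

$$
W_n(h)-W_n(K)\ge\epsilon\sum_{b<u_i\le t+h\epsilon}\big(1_{[z_i\le b]}-a\big)+\epsilon\sum_{b<v_i\le t+h\epsilon}\big(1_{[z_i\le b]}-a\big).
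$$

Given the inspection times, each sum runs, as $h$ increases, along a random walk with i.i.d. steps in $[-1,1]$. The mean step is

$$
\mu=F(b)-a=\epsilon\,(fK-y+o(1)),
$$

which is positive for large $n$. Apply Lemma 2 to each walk separately; the dependence between the two plays no role. This gives

$$
E\Big[\inf_{0\le h\le K}W_n(h)-\inf_{h\ge0}W_n(h)\Big]
\le E\Big[W_n(K)-\inf_{h\ge K}W_n(h)\Big]
\le\frac{\epsilon}{\mu}\to\frac1{fK-y}.
$$

On the left, take $b=t-K\epsilon$ and read the inspections $x_j\le b$ in decreasing order. The steps are now $a-\Delta_j\ge a-1_{[\zeta_j\le b]}$, and the lower bound has mean $\epsilon(fK+y+o(1))$. The same argument applies. Adding the bounds for the two sides,

$$
\limsup_{n\to\infty}E\,|T_\infty(W_n)-T_K(W_n)|\le\frac{2}{fK-|y|}. \tag{A.4}
$$

*Step 4. The limit.* Almost surely $W$ is continuous and tends to $+\infty$ as $|h|\to\infty$, so $T_K(W)\to T_\infty(W)$ as $K\to\infty$. The bound (A.4) lets us interchange this limit with the one in (A.3) (Billingsley, 1999, Theorem 3.2). Thus $T_\infty(W_n)\xrightarrow{D}T_\infty(W)$, and (A.1) and the portmanteau theorem give

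$$
P(T_\infty(W)<0)\le\liminf_nP(\hat F_n(t)\le a)\le\limsup_nP(\hat F_n(t)\le a)\le P(T_\infty(W)\le0). \tag{A.5}
$$

Now complete the square in $W$ and substitute $h=(y-Ar)/f$. By the invariance properties of Brownian motion, as processes in $r$,

$$
W\Big(\frac{y-Ar}{f}\Big)-W\Big(\frac yf\Big)\overset{D}{=}\sigma\sqrt{\frac{\lambda A}{f}}\;\mathbb B(r)+\frac{\lambda A^2}{2f}\,r^2 .
$$

The two coefficients are equal, because $A^3=4\sigma^2f/\lambda$. So $W$ has an almost surely unique minimizer $\tau$, distributed as $(y-A\mathbb C)/f$. Since $T_\infty(W)$ has the sign of $-\tau$, the outer terms of (A.5) equal $P(A\mathbb C<y)$ and $P(A\mathbb C\le y)$. Hence

$$
P\big(n^{1/3}(\hat F_n(t)-F(t))\le y\big)\to P(A\mathbb C\le y)
$$

at every continuity point $y$ of the right side, which is (1). $\square$
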